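# PAYING ONCE PER TRANSITION: THE MINIMAX COST OF GRADIENT ESTIMATION FOR AGENTS IN DETERMINISTIC, RESTORABLE ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rollouts of a language agent often repeat environment transitions while their language histories differ. We determine how many interactions this redundancy can save. Fix any finite deterministic environment with restorable states and horizon $H$, and any agent with arbitrary memory. In the worst case over gradient integrands of norm at most one, the expected number of interactions needed for mean squared error $1/N$ is

$$\min_Q\Big\{|Q|+N\big(\mathbb E\sqrt{|\tau\setminus Q|}\big)^2\Big\},$$

up to universal constant factors and an additive $O(H)$. Here $\tau$ is the set of transitions in a rollout, and $Q$ ranges over sets of transitions. One unbiased collector attains this cost without prior knowledge of the environment. The lower bound holds for every agent and environment, against all adaptive algorithms, even those given the transition graph. We prove the corresponding formula for every moment bound of order $p\ge2$ and for unequal interaction prices, and extend the upper bound to adaptive training runs. For ordinary success rates, the collector is within $O(\log^2H)$ of an oracle that knows the environment except for early terminations, again up to an additive $H$. This factor cannot be improved.

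## 1 INTRODUCTION

Training a language agent by reinforcement learning requires many environment interactions, and many of them appear to be wasted. Different actions reach the same state, and later rollouts issue commands that have already been executed there. These rollouts are nevertheless different training examples, because the agent conditions on its whole history.

Effect-Class Exploration (ECE; Anonymous, 2027) addresses this tension in deterministic environments with restorable states. It groups candidate actions by their one-step effect and continues one weighted representative of each group. Its mean squared error (MSE) after $B$ interactions is asymptotic to $\mathcal C_{\mathrm E}/B$, and its main theorem says when $\mathcal C_{\mathrm E}$ beats the constant of fixed-width direct sampling. The underlying question remains: *for a given agent and environment, how few interactions can any method use?*

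Comparing asymptotic constants cannot answer this. A finite deterministic environment can eventually be memorized, so the best constant is zero. An answer must hold at finite budgets. It must also account for rollouts that overlap in arbitrary ways and reveal their costs only as they run.

We give such an answer, in the worst case over integrands with a given moment bound. Our collector, *cached roulette*, stores every executed transition and generates a separate language history for each rollout. It abandons a rollout at random, with a probability that depends on how many new transitions the rollout needs.

We make three contributions.

- **A cost formula for every instance.** Theorem 1 determines the minimax expected cost for every agent, every finite deterministic restorable environment and every accuracy, up to universal constants and the cost of one rollout.
- **A guarantee for adaptive training.** Theorem 2 bounds the cost of a training run by the same formula, with $Q$ chosen in hindsight. The second-moment overhead is constant with a suitable budget parameter and logarithmic without tuning.
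- **The optimal overhead for success rates.** Theorem 3 keeps the agent fixed and uses only binary terminal rewards. Against an oracle that is uncertain only about early terminations, the best possible overhead is $\Theta(\log^2H)$.

## 2 RELATED WORK

**Redundancy in agent rollouts.** ECE uses equal effects to allocate continuations, and GiGPO uses repeated states to assign credit (Feng et al., 2025). TVCache (Vijaya Kumar et al., 2026) and BunshinRL (Huang et al., 2026) cache tool results by call prefix and measure the resulting savings. Caching is therefore an established technique. We show that caching by state is minimax optimal under a second-moment bound and can be polynomially suboptimal for bounded integrands. Caching by prefix can cost exponentially more.

**Sampling with weights and costs.** For a single weighted sum, it is classical to evaluate heavy terms exactly and sample the others (Fearnhead & Clifford, 2003; Duffield et al., 2007; Liu et al., 2019). Mathé (1995) and Szegedy (2006) prove optimality results in this one-step setting. For finite-sum optimization with known component costs, Mohri et al. (2026) sample inversely to the square root of cost and prove a lower bound under a cost-uniformity condition. Their cost expression corresponds to the choice $Q=\emptyset$ in our formula. Random abandonment with reweighting is Russian roulette (Kahn & Harris, 1951; Rhee & Glynn, 2015; Prangle, 2016). Our contribution is to characterize the optimum when each sample is an adaptive sequence of calls, samples share calls, and their distribution is unknown.

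**Optimality on every instance.** We fix the structure of an instance and take the worst case over the values placed on it. This is universal optimality in the sense used by Haeupler et al. (2024). Our lower bounds adapt the proof of the van Trees inequality (Gill & Levit, 1995), splitting the score by coordinates as in score attacks (Cai et al., 2023). The upper bounds use a rent-or-buy charging argument in the spirit of Meyerson (2001).

## 3 PRELIMINARY STUDY

Suppose an episode has one step, the action set is large, and action $j$ has probability proportional to $j^{-3/2}$. Direct sampling spends $N$ interactions for MSE of order $1/N$. With a cache it pays only for distinct actions, of which there are about $N^{2/3}$ (Gnedin et al., 2007). For a bounded integrand one can do better. After the $k$ likeliest actions are evaluated, the remaining mass is of order $k^{-1/2}$, and about $N/k$ samples from it suffice. The total is of order $N^{1/2}$.

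With several steps, the probabilities of individual transitions no longer determine the answer. Consider a chain with one state per depth, a waiting action and a huge set of other actions. One agent takes a random non-waiting action at exactly one random depth. Another takes such actions at every depth with probability $1/H$, and otherwise always waits. They visit each transition with the same probability. For $N\ge H^2$, our formula is of order $N$ for the first agent and at most $2N/H$ for the second.

> **Cost depends on how new transitions cluster.** For bounded integrands, a rollout with $L$ transitions outside the cache contributes $\sqrt L$ to the average that determines the cost.

## 4 METHOD

### 4.1 Estimation Objective and Cost Model

Let $E$ be a finite set of *calls*. Each call $e$ has a deterministic response and a price $\lambda_e\in[1,H]$, visible when the call is proposed. Write $\lambda(Q)=\sum_{e\in Q}\lambda_e$.

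An *agent* is a randomized procedure that proposes calls adaptively, reads their responses and stops. Its transcript $\tau$ records everything it samples and observes, including the task and its reasoning. We also write $\tau$ for the set of distinct calls in the transcript. We assume finitely many possible transcripts and $\lambda(\tau)\le H$. An *instance* consists of an agent and the responses, and $P$ denotes its transcript law.

In the main application, a call is a complete state together with a parsed command. Its response is the next state, observation, reward and terminal flag, and its price is one. Restorability lets us execute a command at any stored state. Only executed calls are charged. To charge for generation too, one can treat each evaluation of the language model on a token prefix as another call.

An *observable* is a function $X(\tau)\in\mathbb R^d$, and the goal is to estimate $\mathbb EX$. The policy gradient corresponds to $X=G(\tau)\nabla_\theta\log P_\theta(\tau)$, where $G$ is the return. Fix $p\in[2,\infty]$, let $\|X\|_p$ be the $L^p(P)$ norm of the Euclidean length of $X$, and set

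$$\beta=\frac{p}{2(p-1)}\in[\tfrac12,1],\qquad \gamma=1-\beta,$$

with $\beta=1/2$ for $p=\infty$. Define

$$L_Q(\tau)=\lambda(\tau\setminus Q),\qquad m(Q)=\mathbb E L_Q^{\beta},\qquad
\boxed{\ \mathcal K(N)=\min_{Q\subseteq E}\big\{\lambda(Q)+N\,m(Q)^{1/\beta}\big\}\ }\tag{1}$$

For $c\ge1$ we have $\mathcal K(N)\le\mathcal K(cN)\le c\,\mathcal K(N)$.

### 4.2 Cached Roulette

For a scale $\ell>0$, put $q(0)=1$ and $q(L)=\min\{1,(\ell/L)^\gamma\}$. One *round* proceeds as follows.

1. Draw $U$ uniformly from $(0,1)$ and start the agent with fresh randomness.
2. Answer every previously executed call from the cache.
3. At a new call, let $L$ be the total price of this round's new calls, including the proposed one. If $U\le q(L)$, execute the call and store its response. Otherwise abandon the round and return weight $W=0$.
4. If the agent finishes, return its transcript with weight $W=1/q(L)$, where $L$ is the price paid in the round.

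Histories are never merged, and collection does not consult $X$. For $p=2$ we have $q\equiv1$, so the method is plain caching.

### 4.3 Choosing the Scale

The two-phase collector takes an integer $n\ge1$ and starts with an empty cache.

- **Pilot.** Run rounds with $\ell=1$, and let $B_i$ be the total paid after $i$ rounds. Stop at the first $T\ge1$ with $T\ge n^\beta(H+B_T)^\gamma$.
- **Estimation.** Keep the cache, run $n$ rounds with $\ell=(H+B_T)/n$, and average $WX(\tau)$ over these rounds.

### 4.4 Optimal Interaction Cost

To compare against all algorithms, we specify what an algorithm does not know. Attach a *mark* $x_e\in\{-1,1\}$ to each call, revealed when that call is executed. Marks do not affect $P$. A mark can be viewed as one more observation bit that the current policy ignores but its gradient may use.

A *marked observable* $X(\tau,x)$ depends only on $\tau$ and the marks of its calls. The mean of any scalar marked observable is a policy gradient. Indeed, append a free final decision that succeeds with probability $(1+e^{-4\theta X})^{-1}$. The derivative of the success probability at $\theta=0$ is $\mathbb EX$.

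**Theorem 1 (Minimax cost on every instance).** *Fix an instance as in Section 4.1, $p\in[2,\infty]$ and $N\ge1$.*

*(a) The two-phase collector with $n=\lceil3N\rceil$ has expected cost at most $800(\mathcal K(N)+H)$. For every observable, its estimate is unbiased and has MSE at most $\|X\|_p^2/N$. Its expected number of rounds is $O(N+\mathcal K(N)+H)$.*

*(b) There is a scalar marked observable, with $\|X(\cdot,x)\|_p\le1$ for all $x$, such that every algorithm with MSE at most $1/N$ for all $x$ has expected cost at least*

$$10^{-4}\,\mathcal K(N)-H$$

*for some $x$. The algorithm may be adaptive, randomized and biased. It may know everything except the marks and execute calls in any order.*

*(c) Suppose a collector outputs weighted transcripts whose calls it has executed, without consulting the observable. If its weighted sum has MSE at most $1/N$ for every scalar observable with $\|X\|_p\le1$, then the same lower bound holds on the original, unmarked instance.*

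*Proof sketch.* Calls in a comparison set $Q$ are paid for at most once. Roulette limits the expected spending outside $Q$ to $2\ell^\gamma m(Q)$ per round, and its added variance is controlled by what it spends. For the lower bound, convex duality gives weights that no inexpensive set of calls can cover. We turn them into an observable and bound the error below by the influence of the unexecuted calls. Appendices A.1–A.4 give the proof. □

ECE and direct sampling both belong to the class in part (c). The optimality is for the worst observable of a given norm, so a particular reward may admit a cheaper estimator.

## 5 FURTHER RESULTS

### 5.1 Adaptive Training

Consider $N$ rounds that share one environment and one cache. Before round $i$, the learner chooses an agent with transcript law $P_i$ and an observable $X_i$, both as arbitrary functions of the past. Let $\tau_i\sim P_i$ be the transcript that the round would produce without abandonment. Assume

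$$\frac1N\sum_i\mathbb E\|X_i(\tau_i)\|^p\le\sigma^p,$$

or $\|X_i\|\le\sigma$ if $p=\infty$. Let $m_i$ be defined from $P_i$ as in (1), and put

$$\mathcal K_{\rm run}=\min_Q\Big\{\lambda(Q)+N\Big(\frac1N\sum_{i=1}^N m_i(Q)\Big)^{1/\beta}\Big\}.$$

This minimum is taken after the sequence of policies is known.

**Theorem 2 (Competing with hindsight).** *In this setting, $W_iX_i(\tau_i)$ is unbiased for $\mathbb E_{P_i}X_i$ given the past. Let $B_i$ be the total paid after $i$ rounds, $k=\mathbb E\mathcal K_{\rm run}$, and $v=N^{-1}\sum_i\mathbb E\|W_iX_i(\tau_i)\|^2$.*

*(a) For any $b>0$, the scale $\ell=b/N$ gives $\mathbb EB_N\le4k+2b$ and $v\le\sigma^2(3+4k/b)$.*

*(b) The scales $\ell_i=(H+B_{i-1})/N$ give $\mathbb EB_N\le64(k+H)$ and $v\le\sigma^2(1+\log_2(1+N))$.*

For a schedule fixed in advance, $\mathcal K_{\rm run}$ equals $\mathcal K(N)$ for the uniform mixture of its agents. By Theorem 1(b), an offline algorithm needs this order of cost in the worst case, up to $H$, just to estimate the average gradient with MSE $O(1/N)$.

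For a family of policies, define

$$\mathcal K_\Theta(N)=\min_Q\Big\{\lambda(Q)+N\sup_{\theta\in\Theta}m_\theta(Q)^{1/\beta}\Big\}.$$

**Corollary 1 (Learning).** *Suppose $\nabla J(\theta)=\mathbb E_\theta X_\theta$ and $\|X_\theta\|_p\le\sigma$ for all $\theta\in\Theta$. At expected cost at most $6\mathcal K_\Theta(N)$, $N$ steps of stochastic gradient ascent achieve the following.*

*(a) If $J$ is $\kappa$-smooth on $\Theta=\mathbb R^d$ and $\sup J-J(\theta_1)\le D$, the average of $\mathbb E\|\nabla J(\theta_i)\|^2$ is at most $4\sigma\sqrt{\kappa D/N}$.*

*(b) If $J$ is $\mu$-strongly concave on a compact convex $\Theta$, projection and averaging give expected suboptimality at most $14\sigma^2/(\mu N)$.*

*For $p=\infty$, every instance extends to a marked one-parameter problem of type (b), with $\sigma=4$, $\mu=1/4$ and $\mathcal K_\Theta=\mathcal K$, on which suboptimality $O(1/N)$ requires worst-case expected cost $\Omega(\mathcal K(N))-H$.*

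### 5.2 Success Rates of a Given Agent

Theorem 1(b) chooses a difficult observable. We next fix both the agent and the quantity to be estimated.

Assume unit prices, states that include the step counter, and binary terminal success. For an environment $f$ and $x\in\{-1,0,1\}^E$, let $f^x$ agree with $f$ on calls with $x_e=0$. Every other call ends the episode, in success if $x_e=1$ and in failure if $x_e=-1$.

Let $B_{\rm loc}(f,N)$ be the least worst-case expected cost of estimating the agent's success probability with MSE at most $1/N$ on every $f^x$. The algorithm in this benchmark knows the agent and $f$, and may execute any call.

**Theorem 3 (Optimal overhead for success rates).** *In this setting there are universal constants $C,c>0$ such that:*

*(a) For every agent, $f$ and $N\ge1$, the two-phase collector with $p=\infty$ has MSE at most $1/N$ on every $f^x$, at expected cost at most $C\log^2(2H)\,(B_{\rm loc}(f,N)+H)$.*

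*(b) For every odd $H\ge5$, there are an agent, a value of $N$ and a family of environments with the following property. Any algorithm with MSE at most $1/N$ throughout the family has expected cost at least $c\log^2(H)\,(B_{\rm loc}(f,N)+H)$ on some member $f$.*

### 5.3 Histories, Repetition and Effect Equality

**Corollary 2.** *Assume unit prices, and let $d_e=P(e\in\tau)$.*

*(a) For $p=2$, $\mathcal K(N)=\sum_e\min\{1,Nd_e\}$. For general $p$, two agents with the same $(d_e)$ have values of $\mathcal K$ within a factor $H^{1-2/p}$.*

*(b) Suppose the $j$th largest $d_e$ is within constant factors of $j^{-1/\alpha}$, where $0<\alpha<1$. Then*

$$\mathcal K(N)\asymp\min\{|E|,\,N^{\alpha\beta/(1-\alpha\gamma)}\},$$

*with constants depending on $H$, $\alpha$ and those factors. The exponent is $\alpha$ for $p=2$ and $\alpha/(2-\alpha)$ for $p=\infty$.*

*(c) Let $H$ be even. Suppose each depth has one state and two actions with identical effects, and each action has probability at least $1/3$ after every history. Identifying calls by state and action gives $\mathcal K(N)\le2H$. Identifying them by their full action prefix gives*

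$$\mathcal K(N)\ge\min\{\tfrac12(3/2)^{H/2},\,NH/8\}.$$

Part (a) shows that under a second-moment bound, which is the moment assumption used for ECE, language history affects $\mathcal K$ only through the visitation probabilities. Part (b) gives polynomial savings over any collector whose cost is linear in $N$. Part (c) shows that recognizing equal effects can save an exponential factor even when histories are not interchangeable.

## 6 CONCLUSION

Formula (1) determines the minimax expected cost of gradient estimation for every agent in a finite deterministic restorable environment, up to constants and one rollout. Caching and random abandonment attain it while preserving each completed history.

The results assume unrestricted cache storage and concern absolute error. They do not settle relative-error estimation for very rare rewards or the optimal cost of nonconcave optimization. We have not optimized the constants or run experiments. A natural next question is how the formula changes when only a limited number of snapshots can be stored.

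## A PROOFS

### A.1 Properties of One Round

Fix the initial cache $C$ and the scale $\ell$. Let $\tau\sim P$ be the transcript that would be produced without abandonment. It is independent of $U$. Write $L=L_C(\tau)$ and $g=\mathbb E[Lq(L)]$, and let $Y$ be the price paid.

**Lemma 1.**

*(a) $\mathbb E[W\mid\tau]=1$.*

*(b) $g\le\mathbb EY\le g/\beta$. For every $Q$, the expected price paid outside $Q$ is at most $2\ell^\gamma m(Q)$.*

*(c) $\mathbb E\|WX\|^2\le\|X\|_p^2\big(1+\max\{1,\mathbb E[Lq(L)/\ell]\}\big)$. This also holds when $C,\ell,P,X$ are chosen randomly before the round, with all expectations and norms taken under the joint law.*

*Proof.* Let $0=L_0<L_1<\dots<L_k=L$ be the cumulative prices of the new calls of $\tau$. Since $q$ is nonincreasing, the $j$th is executed exactly when $U\le q(L_j)$. The round completes exactly when $U\le q(L)$, which proves (a). Moreover,

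$$Lq(L)\le\mathbb E[Y\mid\tau]=\sum_j(L_j-L_{j-1})q(L_j)\le\int_0^Lq(u)\,du\le Lq(L)/\beta.$$

The last inequality is immediate for $L\le\ell$. For $L>\ell$, integrate $q(u)\le(\ell/u)^\gamma$.

To bound spending outside $Q$, remove the calls in $Q$ from the cumulative prices. This can only increase $q$. The conditional expected spending is therefore at most

$$\int_0^{L_Q}(\ell/u)^\gamma\,du\le2\ell^\gamma L_Q^\beta,$$

which completes (b).

Part (c) is trivial for $p=2$. Otherwise let $r=\beta/\gamma\ge1$, the conjugate exponent of $p/2$. When $L>\ell$ we have $q(L)^{-r}=(L/\ell)^\beta=Lq(L)/\ell$. Hence

$$\mathbb E[W^2\mid\tau]=1/q(L)\le1+(Lq(L)/\ell)^{1/r}.$$

Multiply by $\|X\|^2$, apply Hölder's inequality, and use $z^{1/r}\le\max\{1,z\}$. The same calculation applies under the joint law. □

We will twice use the following implication for $y>0$ and $K\ge0$:

$$y\le H+4K+4K^\beta y^\gamma\quad\Longrightarrow\quad y\le64(H+K).\tag{2}$$

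Indeed, if $y\ge64K$, then $K^\beta y^\gamma=y(K/y)^\beta\le y/8$, so $y\le2H+8K$.

### A.2 Proof of Theorem 1(a)

Let $K=\mathcal K(n)$ and let $Q$ attain this minimum. Then $\lambda(Q)\le K$ and $n^\beta m(Q)\le K^\beta$. The stopping time $T$ is bounded because $B_i\le\lambda(E)$. Write $B=B_T$ and $y=H+\mathbb EB$.

**Pilot cost.** Minimality of $T$ gives $T\le1+n^\beta(H+B)^\gamma\le2n^\beta(H+B)^\gamma$. By Jensen's inequality, $\mathbb ET\le2n^\beta y^\gamma$. Calls in $Q$ are paid for at most once, so Lemma 1(b) and optional stopping give

$$y\le H+\lambda(Q)+2m(Q)\,\mathbb ET\le H+K+4K^\beta y^\gamma.$$

By (2), $y\le64(H+K)$.

**Accuracy of the scale.** Let $C_i$ be the cache after $i$ pilot rounds, and put $\Lambda_j=\sum_{i\le j}m(C_{i-1})$ and $\Lambda=\Lambda_T$. Prices are at least one, so $Lq(L)=L^\beta$ during the pilot. The price $Y_i\in[0,H]$ of round $i$ therefore has conditional mean at least $m(C_{i-1})$. In particular, $\mathbb E\Lambda\le\mathbb EB$.

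Let $c_0=1-e^{-1}$. Since $e^{-u}\le1-c_0u$ on $[0,1]$, the process $\exp((c_0\Lambda_j-B_j)/H)$ is a supermartingale. Thus $Z=(c_0\Lambda-B)/H$ satisfies $\mathbb Ee^Z\le1$. Using

$$c_0\Lambda=B+HZ\le(H+B)\max\{1,Z\},\qquad \max\{1,Z\}\le1+e^{Z-2},$$

we obtain

$$\mathbb E\frac{\Lambda}{H+B}\le\frac{1+e^{-2}}{1-e^{-1}}<2.\tag{3}$$

**Estimation phase.** The cache only grows, so $Tm(C_T)\le\Lambda$. The stopping rule gives $n\ell^\gamma=n^\beta(H+B)^\gamma\le T$. In each estimation round, the conditional value of $g$ therefore satisfies

$$g\le\ell^\gamma m(C_T)\le\Lambda/n,\qquad g/\ell\le\Lambda/(H+B).$$

By Lemma 1(b), this phase has expected cost at most $2\mathbb E\Lambda\le2\mathbb EB$. By Lemma 1(c) and (3), each weighted sample has second moment at most $3\|X\|_p^2$. By Lemma 1(a), the errors are martingale differences. Their average has mean zero and second moment at most $3\|X\|_p^2/n\le\|X\|_p^2/N$.

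Since $n\le4N$, the total expected cost is at most $3y\le192(H+4\mathcal K(N))$. The expected number of rounds is at most $n+2\max\{n,y\}$. □

### A.3 An Inequality for Unexecuted Calls

Fix $a>0$, $\rho_e\in(0,1]$ and $0\le b_e\le1/(2a)$. Draw $\vartheta$ with density $\nu(t)=a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. Given $\vartheta$, draw independent coordinates with

$$\Pr(x_e=\pm1\mid\vartheta)=\tfrac12\rho_e(1\pm b_e\vartheta),\qquad\Pr(x_e=0\mid\vartheta)=1-\rho_e.$$

For a real function $F(x)$, let $\partial_eF$ be half the change in $F$ when $x_e$ is changed from $-1$ to $1$.

**Lemma 2.** *Suppose a randomized algorithm adaptively reads a set $R$ of coordinates and outputs $\widehat F$ with $\mathbb E(F-\widehat F)^2\le\varepsilon^2$ under this prior. With $y_e=\Pr(e\in R)$,*

$$\sum_e\rho_eb_e\,\mathbb E[\mathbf 1\{e\notin R\}\,\partial_eF]\le\varepsilon\Big(\frac{\pi^2}{a^2}+\frac43\sum_e\rho_eb_e^2y_e\Big)^{1/2}.$$

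*Proof.* Put $\Delta=F-\widehat F$, $s_0=\nu'(\vartheta)/\nu(\vartheta)$ and $s_e=b_ex_e/(1+b_e\vartheta x_e)$. Direct calculation gives

$$\mathbb Es_0^2=\pi^2/a^2,\qquad\mathbb E[s_e\mid\vartheta]=0,\qquad\mathbb E[s_e^2\mid\vartheta]=\frac{\rho_eb_e^2}{1-b_e^2\vartheta^2}\le\frac43\rho_eb_e^2.$$

The sum $s_0+\sum_es_e$ is the logarithmic derivative in $\vartheta$ of the joint density of $(\vartheta,x)$. That density vanishes at $\pm a$, and $\Delta$ depends only on $x$ and the algorithm's random seed. Integrating first in $\vartheta$ gives $\mathbb E[\Delta(s_0+\sum_es_e)]=0$. Hence

$$\mathbb E\Big[\Delta\sum_{e\notin R}s_e\Big]=-\mathbb E\Big[\Delta\Big(s_0+\sum_{e\in R}s_e\Big)\Big].\tag{4}$$

Fix $\vartheta$, the seed and all coordinates except $x_e$. Whether $e$ is read does not depend on $x_e$. If it is not read, $\widehat F$ does not depend on $x_e$ either. Averaging over $x_e$ therefore gives

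$$\mathbb E[\Delta\,\mathbf 1\{e\notin R\}s_e]=\rho_eb_e\,\mathbb E[\mathbf 1\{e\notin R\}\,\partial_eF].$$

Given $\vartheta$, the scores of the coordinates in $R$, taken in order of first reading, are martingale differences. Thus

$$\mathbb E\Big(s_0+\sum_{e\in R}s_e\Big)^2\le\frac{\pi^2}{a^2}+\frac43\sum_e\rho_eb_e^2y_e.$$

Apply Cauchy–Schwarz to the right side of (4). □

### A.4 Proof of Theorem 1(b) and (c)

Let $\mathcal W$ be the set of nonnegative arrays $w(\tau,e)$, zero unless $e\in\tau$ and $P(\tau)>0$, for which $r(\tau)=(\sum_ew(\tau,e)^2)^{1/2}$ satisfies $\|r\|_p\le1$. This set is compact and convex. Put $\bar w_e=\mathbb Ew(\tau,e)$ and $\phi(z)=\max\{-1,\min\{1,z/4\}\}$. Define

$$X_w(\tau,x)=r(\tau)\,\phi\Big(\sum_e\frac{w(\tau,e)}{r(\tau)}x_e\Big),$$

with $X_w=0$ when $r=0$. Then $\|X_w(\cdot,x)\|_p\le1$ for every $x$.

**Lemma 3.** *Suppose an algorithm estimates $F(x)=\mathbb E_\tau X_w(\tau,x)$ with MSE at most $\varepsilon^2$ and expected cost at most $B$, for every $x$. Then some $y\in[0,1]^E$ with $\sum_e\lambda_ey_e\le B$ satisfies*

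$$\frac14\sum_e\sqrt{\lambda_e}\,\bar w_e\big(\tfrac34-y_e\big)_+\le\varepsilon\sqrt{40(H+B)}.$$

*Proof.* Apply Lemma 2 with $\rho_e=1$, $b_e=\sqrt{\lambda_e}$ and $a=1/(2\sqrt H)$. Its right side is at most $\varepsilon\sqrt{40(H+B)}$.

Fix $\tau$ with $r(\tau)>0$ and a call $e\in\tau$. Let $S$ be the argument of $\phi$ with the term for $e$ removed. Independence and Cauchy–Schwarz give

$$\mathbb E[S^2\mid\vartheta]\le1+\vartheta^2\lambda(\tau)\le5/4.$$

Hence $\Pr(|S|>3)<1/4$. We always have $\partial_eX_w\ge0$, and $\partial_eX_w=w(\tau,e)/4$ when $|S|\le3$. A union bound gives

$$\mathbb E[\mathbf 1\{e\notin R\}\,\partial_eX_w(\tau,x)]\ge\tfrac14w(\tau,e)\big(\tfrac34-y_e\big)_+.$$

Average over $\tau$ and substitute into Lemma 2. □

*Proof of Theorem 1(b).* The following argument works for every $N>0$. Write $K=\mathcal K(N)$ and define

$$\mathcal Y=\Big\{y\in[0,1]^E:\sum_e\lambda_ey_e\le K/4\Big\},\qquad\Gamma(w,y)=\sum_e\sqrt{\lambda_e}\,\bar w_e(1-y_e).$$

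For $y\in\mathcal Y$, the set $Q=\{e:y_e>1/2\}$ has price at most $K/2$. By (1), $m(Q)^{1/\beta}\ge K/(2N)$. The conjugate exponent of $p$ is $2\beta$, so norm duality gives

$$\max_{w\in\mathcal W}\Gamma(w,y)=\Big\|\Big(\sum_{e\in\tau}\lambda_e(1-y_e)^2\Big)^{1/2}\Big\|_{2\beta}\ge\tfrac12m(Q)^{1/(2\beta)}\ge\sqrt{\frac K{8N}}.$$

The form $\Gamma$ is affine in each variable, and both sets are compact and convex. By the minimax theorem, a single $w\in\mathcal W$ satisfies $\Gamma(w,y)\ge\sqrt{K/(8N)}$ for all $y\in\mathcal Y$. We use the observable $X_w$.

Let an algorithm have MSE at most $1/N$ and worst-case expected cost $B$. If $B>3K/16$, the claim holds. Otherwise take $y$ from Lemma 3 and set $y'_e=\min\{1,4y_e/3\}$. Then $y'\in\mathcal Y$ and $(3/4-y_e)_+=\frac34(1-y'_e)$. Hence

$$\frac3{16}\sqrt{\frac K{8N}}\le\sqrt{\frac{40(H+B)}N}.$$

It follows that $H+B\ge9K/81920\ge10^{-4}K$. □

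*Proof of Theorem 1(c).* For fixed $x$, the function $X_w(\cdot,x)$ is an ordinary observable of norm at most one. Run the collector while recording the marks of its executed calls. We can then evaluate $X_w$ on every transcript it outputs. This is an algorithm as in part (b), and for every $x$ its expected cost equals that of the collector on the unmarked instance. □

### A.5 Proof of Theorem 2

Unbiasedness is Lemma 1(a). Let $\mathcal F_{i-1}$ contain everything chosen before round $i$, including $P_i$ and $\ell_i$. Let $q_i$ be the survival function of that round and $g_i$ its conditional value of $g$. Define

$$a_{i,e}=\mathbb E\big[\mathbf 1\{e\in\tau_i\setminus C_{i-1}\}\,q_i(L_{C_{i-1}}(\tau_i))\mid\mathcal F_{i-1}\big],\qquad z_e=\sum_ia_{i,e}.$$

Then $g_i=\sum_e\lambda_ea_{i,e}$.

**Truncating the loads.** The number $a_{i,e}$ is the conditional probability that round $i$ executes $e$ for the first time and then completes. This happens in at most one round, so $\mathbb E[\sum_{j\ge i}a_{j,e}\mid\mathcal F_{i-1}]\le1$. Consequently,

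$$\mathbb Ez_e^2\le2\sum_i\mathbb E\Big[a_{i,e}\sum_{j\ge i}a_{j,e}\Big]\le2\,\mathbb Ez_e.$$

Since $\min\{1,z\}\ge z-z^2/4$, we get $\mathbb Ez_e\le2\,\mathbb E\min\{1,z_e\}$. Lemma 1(b) now gives

$$\mathbb EB_N\le\frac2\beta\,\mathbb E\sum_e\lambda_e\min\{1,z_e\}.\tag{5}$$

**Comparison with hindsight.** For any $C$, $Q$ and transcript, monotonicity of $q_i$ gives

$$L_{C\cup Q}\,q_i(L_C)\le\ell_i^\gamma L_{C\cup Q}^\beta\le\ell_i^\gamma L_Q^\beta.$$

Thus $\sum_{e\notin Q}\lambda_ea_{i,e}\le\ell_i^\gamma m_i(Q)$ holds for all $Q$ simultaneously, on every sample path. Choose $Q$ attaining $\mathcal K_{\rm run}$ and put $b_*=N\max_i\ell_i$. Then

$$\sum_e\lambda_e\min\{1,z_e\}\le\lambda(Q)+b_*^\gamma\big(\mathcal K_{\rm run}-\lambda(Q)\big)^\beta.\tag{6}$$

Applying Lemma 1(c) to a uniformly random round also gives

$$v\le\sigma^2\Big(1+\max\Big\{1,\sum_i\mathbb E\frac{g_i}{N\ell_i}\Big\}\Big).\tag{7}$$

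**Part (a).** Here $b_*=b$. By the weighted arithmetic–geometric mean inequality, (6) is at most $\mathcal K_{\rm run}+\gamma b$. Since $\beta\ge1/2$ and $\gamma\le\beta$, (5) gives $\mathbb EB_N\le4k+2b$. The sum in (7) is at most $\mathbb EB_N/b\le2+4k/b$.

**Part (b).** Here $b_*\le H+B_N$. With $y=H+\mathbb EB_N$, inequalities (5), (6) and Hölder give $y\le H+4k+4k^\beta y^\gamma$. Now apply (2). Finally, $u\le\log_2(1+u)$ on $[0,1]$, so the sum in (7) is at most

$$\mathbb E\sum_i\frac{B_i-B_{i-1}}{H+B_{i-1}}\le\mathbb E\log_2(1+B_N/H)\le\log_2(1+N).\qquad\square$$

### A.6 Proof of Theorem 3(a)

Under the natural coupling, the calls of a rollout in $f^x$ form a prefix of its calls in $f$. Hence $\mathcal K$ for $f^x$ is at most $\mathcal K$ for $f$. By Theorem 1(a), it suffices to bound the latter. Throughout this proof, $P$ is the transcript law in $f$.

For $1\le h\le H$, define

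$$u_h(Q)=\mathbb E\min\{1,L_Q/h\},\qquad K_h=\min_Q\{|Q|+Nh\,u_h(Q)^2\}.$$

**One scale.** We claim that

$$K_h\le20480\,(B_{\rm loc}(f,N)+H).\tag{8}$$

Assume $K_h>0$, and set $u=\sqrt{K_h/(2Nh)}$ and $\delta=u/(2K_h)$. By induction on the depth of $e$, define

$$d_e^\circ=P\Big(e\in\tau,\ \sum_{e'\in\tau\text{ before }e}\rho_{e'}\le\tfrac14\Big),\qquad\rho_e=\min\{1/h,\ \delta/d_e^\circ\},$$

where $\delta/0=\infty$. Put $\Phi=\sum_e\rho_ed_e^\circ$ and $Q=\{e:\rho_e<1/h\}$. We have $\rho_ed_e^\circ\le\delta$, with equality on $Q$. Summing along each transcript until the cumulative sum first exceeds $1/4$ gives

$$\Phi\ge\mathbb E\min\Big\{\tfrac14,\sum_{e\in\tau}\rho_e\Big\}\ge\tfrac14u_h(Q).$$

If $|Q|\le K_h/2$, the definition of $K_h$ gives $u_h(Q)\ge u$. Otherwise $\Phi\ge\delta|Q|\ge u/4$. In both cases $\Phi\ge u/4$.

Use the prior of Lemma 2 with these $\rho_e$, with $b_e=1$ and with $a=1/2$. Let $F(x)$ be the success probability in $f^x$. Then

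$$\partial_eF=\tfrac12P(e\in\tau,\ x_{e'}=0\text{ for all }e'\in\tau\text{ before }e).$$

For a transcript counted by $d_e^\circ$, an earlier call is modified with prior probability at most $1/4$. Therefore

$$\mathbb E[\mathbf 1\{e\notin R\}\,\partial_eF]\ge\tfrac12d_e^\circ\big(\tfrac34-y_e\big).$$

Consider an algorithm with MSE at most $1/N$ and worst-case expected cost $B$. If $B\le K_h/8$, the left side of Lemma 2 is at least $\frac12(\frac34\Phi-\delta B)\ge u/16$. The square of its right side is at most

$$\frac1N\Big(4\pi^2+\frac{4B}{3h}\Big)\le\frac{40(H+B)}{Nh}.$$

Substituting for $u$ gives $K_h\le20480(H+B)$. This also holds when $B>K_h/8$, which proves (8).

**Combining scales.** Let $h$ range over the $S=1+\lfloor\log_4H\rfloor$ powers of four in $[1,H]$. Let $Q_h$ attain $K_h$ and put $Q=\bigcup_hQ_h$. Every integer $L\in[1,H]$ has a scale with $h\le L<4h$, so

$$\sqrt L\le2\sum_h\sqrt h\min\{1,L/h\}.$$

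By Cauchy–Schwarz,

$$\mathcal K(N)\le\sum_h|Q_h|+4NS\sum_hh\,u_h(Q_h)^2\le4S^2\max_hK_h.$$

Together with (8), this proves the claim. □

### A.7 Proof of Theorem 3(b)

**Construction.** Write $H=2n+1$. Take $N$ sufficiently large in terms of $n$, and an integer $V\ge N\log n$. There is one state per depth. Each of the first $2n$ depths has a waiting action and $V$ other actions, all leading to the next state. A non-waiting call $e$ displays a bit $z_e\in\{-1,1\}$. At the last depth, "yes" succeeds and "no" fails. The family of environments is indexed by $z$.

The agent draws a start $t_0$ uniformly from $\{1,\dots,n\}$ and an independent length $L\le n$ with $\Pr(L\ge j)=j^{-1/2}$ for $1\le j\le n$. It takes uniformly random non-waiting actions at depths $t_0,\dots,t_0+L-1$ and otherwise waits. If the displayed bits sum to $Z$, it says "yes" with probability $(1+\phi(Z/\sqrt L))/2$.

**Cost without knowledge of $z$.** Apply Lemma 3 to the first $2n$ steps, with marks $z$ and with $w(\tau,e)=L^{-1/2}$ on the non-waiting calls of $\tau$. The success probability is $(1+F)/2$, so we may take $\varepsilon=2/\sqrt N$. We have $\bar w_e\le1/V$ and

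$$\sum_e\bar w_e=\mathbb E\sqrt L=\sum_{j\le n}\frac{\sqrt j-\sqrt{j-1}}{\sqrt j}\ge\tfrac12\log n.$$

The worst-case expected cost $B$ therefore satisfies

$$\frac14\Big(\frac38\log n-\frac BV\Big)\le\sqrt{\frac{160(H+B)}N}.$$

Either $B\ge V\log(n)/8\ge N\log^2(n)/8$, or the left side is at least $\log(n)/16$. In both cases,

$$H+B\ge N\log^2(n)/40960.\tag{9}$$

**Cost of the oracle.** Fix a member $f$ of the family and an unknown modification $f^x$. First execute the $2n+2$ waiting and final calls.

Each remaining call has one of four types: continue with bit $1$, continue with bit $-1$, succeed, or fail. Let $\pi_t$ be the distribution of types at depth $t$ in $f^x$, and let $\pi_t^0$ be the known distribution in $f$. The success probability is a known polynomial $\Psi(\pi_1,\dots,\pi_{2n})$. It is affine in each argument, with coefficients bounded in terms of $n$.

At each depth, sample $M$ non-waiting calls independently and uniformly. Let $\widehat\pi_t$ be $\pi_t^0$ plus the sample average of the difference between the type indicator vectors in $f^x$ and in $f$. These estimates are independent and unbiased. Output $\Psi(\widehat\pi)$.

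Expand the error in the centered vectors $\widehat\pi_t-\pi_t$. Terms belonging to different sets of depths are orthogonal. Those involving at least two depths have total second moment at most $C_n/M^2$, where $C_n$ depends only on $n$.

Let $\rho_t$ be the fraction of non-waiting calls modified at depth $t$. Let $d_t$ be the probability, in $f^x$, that the agent makes a non-waiting call there. Forcing one type in place of another at that depth changes the success probability by at most $d_t$. Unmodified calls contribute zero to the sample average. The linear term for depth $t$ therefore has variance at most $\rho_td_t^2/M$.

For $1\le j\le t$, put $g_{t,j}=\prod_{i=t-j+1}^{t-1}(1-\rho_i)$. Summing over possible starts gives

$$d_t\le\frac1n\sum_{j\le t}j^{-1/2}g_{t,j}.$$

The sequence $g_{t,j}$ starts at one and is nonincreasing in $j$. It is thus the tail $\Pr(A\ge j)$ of an integer random variable $A\in[1,t]$. Hence

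$$nd_t\le2\,\mathbb E\sqrt A\le2\sqrt{\mathbb EA}=2\Big(\sum_jg_{t,j}\Big)^{1/2}.$$

It follows that

$$\sum_t\rho_td_t^2\le\frac4{n^2}\sum_{s=1}^{2n}\sum_{t=s}^{2n}\rho_t\prod_{i=s}^{t-1}(1-\rho_i)\le\frac8n,$$

because each inner sum telescopes to at most one.

The MSE is therefore at most $8/(nM)+C_n/M^2$. With $M=\lceil16N/n\rceil$, this is at most $1/N$ for large $N$. The cost is at most $32N+4n+2$. Thus $B_{\rm loc}(f,N)+H\le33N$ for every member $f$, again for large $N$. Comparing with (9) completes the proof. □

### A.8 Proofs of the Corollaries

*Proof of Corollary 1.* If $\mathcal K_\Theta(N)=0$, no calls are ever made and all weights equal one. Otherwise apply Theorem 2(a) with $b=\mathcal K_\Theta(N)\ge\mathcal K_{\rm run}$. The expected cost is at most $6b$, and the second moments $v_i$ of the gradient estimates satisfy $\sum_iv_i\le7N\sigma^2$.

For (a), summing the smoothness inequality with constant step $\eta$ gives

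$$\frac1N\sum_i\mathbb E\|\nabla J(\theta_i)\|^2\le\frac D{\eta N}+\frac{7\kappa\eta\sigma^2}2.$$

Optimizing $\eta$ gives the stated bound.

For (b), follow Lacoste-Julien et al. (2012) and take $\eta_i=2/(\mu(i+1))$. Let $\theta^*$ be the maximizer and $r_i=\mathbb E\|\theta_i-\theta^*\|^2$. Nonexpansiveness of projection and strong concavity give

$$\mathbb E[J(\theta^*)-J(\theta_i)]\le\frac\mu4\big((i-1)r_i-(i+1)r_{i+1}\big)+\frac{v_i}{\mu(i+1)}.$$

Multiply by $i$ and sum. The average of the iterates with weights proportional to $i$ has expected suboptimality at most $2\sum_iv_i/(\mu N(N+1))\le14\sigma^2/(\mu N)$.

For the lower bound, fix a target suboptimality $C/N$. Take the observable $|X|\le1$ of Appendix A.4 for the parameter $N/(8C)$, and let $F$ be its mean. Append a free final decision that succeeds with probability

$$\tfrac12+\tfrac14(\theta X-\theta^2/2)\in[\tfrac18,\tfrac58],\qquad\theta\in[-1,1].$$

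The reward times the score has magnitude at most $4$, and the law of the priced calls does not depend on $\theta$. The objective is $1/4$-strongly concave, with suboptimality $(\theta-F)^2/8$. Achieving the target therefore estimates $F$ with MSE at most $8C/N$. By Appendix A.4, this costs at least $10^{-4}\mathcal K(N/(8C))-H$. □

*Proof of Corollary 2.* For $p=2$, the objective in (1) is $|Q|+N\sum_{e\notin Q}d_e$, which can be minimized separately for each call.

For general $p$, let $t(k)$ be the sum of all but the $k$ largest $d_e$, and put $\overline{\mathcal K}=\min_k\{k+Nt(k)^{1/\beta}\}$. Every integer $L\in[0,H]$ satisfies $H^{-\gamma}L\le L^\beta\le L$. Since $\gamma/\beta=1-2/p$,

$$H^{-(1-2/p)}\,\overline{\mathcal K}\le\mathcal K(N)\le\overline{\mathcal K}.$$

This proves (a).

Under the hypothesis of (b), $t(k)=O((k+1)^{1-1/\alpha})$, with a matching lower bound for $k\le|E|/2$. Also $t(|E|)=0$. The two terms of $\overline{\mathcal K}$ balance at $k\asymp N^{\alpha\beta/(1-\alpha\gamma)}$, which gives the claim.

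For (c), there are $2H$ state–action pairs, and taking $Q=E$ gives the first bound. When calls are identified by prefixes, each call at depth greater than $H/2$ has probability at most $(2/3)^{H/2}$. If $|Q|\le\frac12(3/2)^{H/2}$, then with probability at least $1/2$ none of the last $H/2$ calls belongs to $Q$. Hence $m(Q)^{1/\beta}\ge2^{-1/\beta}H/2\ge H/8$, which gives the second bound. □
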